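# On the Average Specification Number of Linearly Separable Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *specification number* of a linearly separable Boolean function is the least number of labelled examples that distinguish it from every other such function. Anthony, Brightwell and Shawe-Taylor proved that, for functions of $n\ge 2$ variables, its average is at most $n^2$. We give a short, self-contained proof. Each function is assigned its shortest weight vector, and a single linear dependence shows that at most $n+1$ of its neighbours have weight vectors as short. This bounds the average by $2(n+1)$, with no induction and no estimate of the number of functions. A different choice of weight vectors gives the best known bound, $2n$. We also prove the more general logarithmic inequality from which the theorem was first derived.

## 1 Introduction

A teacher who wants to identify a linearly separable Boolean function to an arbitrary consistent learner may have to present all $2^n$ examples. The main theorem of Anthony, Brightwell and Shawe-Taylor [2, Corollary 2.23] is that $n^2$ examples suffice on average. In this paper we deduce that theorem from the fact that any $n+2$ vectors in $\mathbf R^{n+1}$ are linearly dependent.

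### 1.1 Definitions

Let $H$ be a set of functions, called *hypotheses*, from a finite set $X$ of *examples* to $\{-1,1\}$. (These labels will be more convenient than $0$ and $1$.) A set $S\subseteq X$ *specifies* $t\in H$ if every other member of $H$ disagrees with $t$ somewhere on $S$.

**Definition 1.1** *The specification number $\sigma_H(t)$ is the size of a smallest set which specifies $t$.* □

Two hypotheses are *neighbours* if they disagree on exactly one example, and that example is then *essential* for each of them. We write $e(H)$ for the number of unordered pairs of neighbours.

A function $t$ on $\{0,1\}^n$ is *linearly separable* if, for some $\alpha\in\mathbf R^n$ and $\theta\in\mathbf R$, we have $t(x)=1$ exactly when $\langle\alpha,x\rangle\ge\theta$. These functions form the space $H_n$, and we put
$$\overline\sigma_n=\frac1{|H_n|}\sum_{t\in H_n}\sigma_{H_n}(t).$$
Norms are Euclidean and logarithms are to base 2.

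### 1.2 Overview

Section 2 contains the whole proof that $\overline\sigma_n\le n^2$. Its first step is the known fact that the specification number of a function equals its number of neighbours. The simplification is in the second step. We charge each pair of neighbours to the member with the longer weight vector, and show that no function is charged more than $n+1$ times.

Section 3 gives two supplements, neither of which is needed for the main theorem. The first adapts the charging argument to prove $\overline\sigma_n\le2n$. The second proves the logarithmic inequality [2, Proposition 2.21] in its full generality.

### 1.3 Related Work

Specifying sets are the teaching sequences of Goldman and Kearns [7]. The proof in [2] is an induction over auxiliary spaces $H(X,Y)$, followed by the estimate $|H_n|\le2^{n^2}$. Three shorter routes are known, all described by Anthony [1]. Each begins by identifying specification numbers with numbers of neighbours.

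- Anthony [1, Theorem 4.11] applies the edge-isoperimetric inequality for the cube to get $\overline\sigma_n\le\log|H_n|$. A separate argument is needed to bound $|H_n|$.
- Doliwa, Fan, Simon and Zilles [5, Theorem 31] bound the average by twice the Vapnik–Chervonenkis dimension, which gives $\overline\sigma_n<2(n+1)$. This route needs the density theorem for one-inclusion graphs of Haussler, Littlestone and Warmuth [9], and the value of that dimension.
- Anthony [1, Theorem 4.14] obtains $\overline\sigma_n\le2n$ from a theorem of Fukuda, Tamura and Tokuyama [6] on the faces of hyperplane arrangements.

Lemma 2.2 below replaces all these further ingredients. Its proof is about as long as the usual proof that the Vapnik–Chervonenkis dimension of $H_n$ is at most $n+1$, which is only one of the inputs to the second route.

The tools we use are classical. Charging pairs amounts to orienting the one-inclusion graph, an idea from [9], where orientations of small out-degree are shown to exist. Aoki, Imai and Imai [3] prove a related bound on the arboricity of the dual graph of an arrangement. The shortest weight vector is the maximum-margin separator of Vapnik and Chervonenkis, and Lemma 2.2 is a close relative of their bound on the number of essential support vectors (see [12]). Splitting a linear dependence by signs is the device in Radon's proof of Helly's theorem [11]. Our contribution is the direct argument assembled from these tools, and the variant of it which reaches $2n$.

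## 2 Specifying Linearly Separable Functions

### 2.1 Introduction

Let $X$ be a finite set of non-zero vectors in a Euclidean space, no two of them proportional. A vector $w$ *represents* a function $t:X\to\{-1,1\}$ if $t(x)\langle w,x\rangle>0$ for all $x\in X$. The vectors representing $t$ form an open convex cone. Let $L(X)$ be the set of functions which have a representation.

Identify the Boolean example $(a_1,\dots,a_n)$ with $(1,a_1,\dots,a_n)\in\mathbf R^{n+1}$. A threshold can always be lowered slightly so that no example lies on the separating hyperplane. Taking $w=(-\theta,\alpha)$, we therefore have $H_n=L(\{1\}\times\{0,1\}^n)$.

### 2.2 Signatures

The set of essential examples of $t$ is called its *signature* in [2]. The next result goes back to Mays, Cover [4] and Hu [10], and its graph-theoretic form to Zuev; see the accounts in [1, 2]. The proof is a condensed version of the interpolation argument of [2, Theorem 2.11].

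**Lemma 2.1** *Let $H=L(X)$. Each $t\in H$ is specified by its essential examples, and*
$$\sum_{t\in H}\sigma_H(t)=2e(H).$$

**Proof:** Let $h\in H$ be different from $t$, and let $w,u$ represent $t,h$ respectively. The points $x/\langle w,x\rangle$ are distinct. After perturbing $u$ slightly, we may therefore assume that the ratios $r(x)=\langle u,x\rangle/\langle w,x\rangle$ are distinct. They are negative exactly where $h$ and $t$ disagree, so $h$ and $t$ disagree at the example $y$ of least ratio. For $\lambda$ slightly greater than $r(y)$, the quantity
$$\langle u-\lambda w,x\rangle=(r(x)-\lambda)\langle w,x\rangle$$
has sign $t(x)$ for $x\ne y$, and sign $-t(y)$ for $x=y$. Thus $y$ is essential for $t$.

Hence the essential examples specify $t$. Every specifying set must contain them all, so $\sigma_H(t)$ is the number of neighbours of $t$. Summing over $t$ counts each pair twice. □

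### 2.3 The expected specification number

For $t\in H_n$, let $w_t$ be a shortest vector $w\in\mathbf R^{n+1}$ such that
$$t(x)\langle w,x\rangle\ge1\quad\text{for every example }x.\tag{1}$$
Such a vector exists because the solutions of (1) form a closed set, which contains a large multiple of any representation of $t$.

**Lemma 2.2** *Each $t\in H_n$ has at most $n+1$ neighbours $h$ with $\|w_h\|\le\|w_t\|$.*

**Proof:** If there are more, the corresponding vectors $w_h-w_t$ are linearly dependent. Separate the positive and negative coefficients of a dependence, and scale it. This gives disjoint sets $I\neq\emptyset$ and $J$ of these neighbours, and numbers $a_h>0$ with sum less than 1, such that
$$w_t+\sum_{h\in I}a_h(w_h-w_t)\;=\;w_t+\sum_{h\in J}a_h(w_h-w_t).$$
Call this vector $z$. Each side expresses $z$ as a convex combination of $w_t$ and some of the $w_h$.

For any example $x$, at most one neighbour disagrees with $t$ at $x$. So on at least one side, every vector in the combination satisfies $t(x)\langle w,x\rangle\ge1$. Hence $z$ satisfies (1).

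But the left side is a convex combination, with positive coefficients, of at least two distinct points of the ball $\|w\|\le\|w_t\|$. So $\|z\|<\|w_t\|$, contrary to the choice of $w_t$. □

**Theorem 2.3** *For all $n\ge1$ we have $\overline\sigma_n\le2(n+1)$, and for all $n\ge2$ we have $\overline\sigma_n\le n^2$.*

**Proof:** Charge each pair of neighbours to the member with the longer vector, breaking ties arbitrarily. By Lemma 2.2, $e(H_n)\le(n+1)|H_n|$. Lemma 2.1 now gives $\overline\sigma_n\le2(n+1)$, which is less than $n^2$ for $n\ge3$. For $n=2$ there are only $4=n^2$ examples altogether. □

The condition $n\ge2$, which is stated in [1] though not in [2], is necessary: all four members of $H_1$ have specification number 2.

## 3 Two Supplements

### 3.1 The bound $2n$

We can save one dimension by working with the directions of weight vectors in place of their lengths. Ties are broken lexicographically, as is usual in linear programming.

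Write $(w)_0$ for the initial co-ordinate of $w\in\mathbf R^{n+1}$, and put
$$[w,z]=(w)_0\,z-(z)_0\,w.$$
This expression is bilinear and antisymmetric. Its initial co-ordinate is zero, so its values lie in a space of dimension $n$. If $(w)_0\ne0$, then $[w,z]=0$ exactly when $z$ is a multiple of $w$.

Call a vector *negative* if it is non-zero and its first non-zero co-ordinate is negative. Sums and positive multiples of negative vectors are negative.

**Theorem 3.1** *For all $n\ge1$ we have $\overline\sigma_n\le2n$.*

**Proof:** Choose $\varepsilon>0$ so small that, for every $t\in H_n$, some unit vector $w$ satisfies
$$t(x)\langle w,x\rangle\ge\varepsilon\|w\|\quad\text{for every example }x.\tag{2}$$
By the triangle inequality, each inequality in (2) is preserved under non-negative linear combinations. Taking $x=(1,0,\dots,0)$ shows that, for fixed $t$, all non-zero solutions have non-zero initial co-ordinates of the same sign.

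The unit solutions form a compact set, so among them there is a vector $u_t$ for which $w/(w)_0$ is lexicographically least. For any non-zero solution $z$,
$$[u_t,z]=(u_t)_0(z)_0\left(\frac{z}{(z)_0}-\frac{u_t}{(u_t)_0}\right).$$
Hence $[u_t,z]$ is not negative for any solution $z$ of (2).

If $t,h$ are neighbours then $h\ne\pm t$, since there are at least two examples. So $u_t,u_h$ are not proportional, and exactly one of $[u_t,u_h]$ and $[u_h,u_t]$ is negative. Charge the pair to $t$ in the first case and to $h$ in the second.

Suppose $t$ is charged more than $n$ times. The corresponding vectors $[u_t,u_h]$ are then linearly dependent. So there are disjoint sets $I\ne\emptyset$ and $J$ of these neighbours, and numbers $a_h>0$, for which $\sum_I a_hu_h-\sum_Ja_hu_h$ is a multiple of $u_t$. Thus, for some $b,c\ge0$,
$$bu_t+\sum_{h\in I}a_hu_h\;=\;cu_t+\sum_{h\in J}a_hu_h.$$
Call this vector $z$. For each $x$, at least one side involves only hypotheses which agree with $t$ at $x$, so $z$ satisfies (2). But $[u_t,z]=\sum_Ia_h[u_t,u_h]$ is negative, a contradiction.

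Therefore $e(H_n)\le n|H_n|$, and Lemma 2.1 completes the proof. □

### 3.2 The logarithmic bound

Corollary 2.22 of [2] states that $\overline\sigma_n\le\log|H_n|$. For $n\ge3$ this already follows from Theorem 3.1. Indeed, if $v$ is a new variable, each non-constant $t\in H_n$ gives five members $t$, $t\wedge v$, $t\wedge\bar v$, $t\vee v$, $t\vee\bar v$ of $H_{n+1}$, and the two constants give four more. Hence $|H_{n+1}|\ge5|H_n|-6$, and starting from $|H_1|=4$ we get $|H_n|\ge4^n$ for $n\ge3$.

For general spaces we follow Anthony's isoperimetric route [1], and claim no novelty for the method. The calculation is the standard entropy argument for Han's inequality [8], written as a product.

**Proposition 3.2** *If $H=L(X)$, then $\sum_{t\in H}\sigma_H(t)\le|H|\log|H|$.*

**Proof:** Put $N=|H|$ and list the examples as $x_1,\dots,x_m$. Among the hypotheses which agree with $t$ on $x_1,\dots,x_{i-1}$, let $p_i(t)$ be the proportion which also agree with it on $x_i$. The product $\prod_ip_i(t)$ telescopes to $1/N$.

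If $t,h$ are neighbours which disagree at $x_i$, then $p_i(t)+p_i(h)=1$, so $p_i(t)p_i(h)\le1/4$. Different pairs use different factors, and every factor is at most 1. Hence
$$N^{-N}=\prod_{t\in H}\prod_{i=1}^m p_i(t)\le4^{-e(H)}.$$
Take logarithms and apply Lemma 2.1. □

For disjoint sets $X,Y$ of Boolean examples, the space $H(X,Y)$ of [2] consists of those functions on $X$ which, combined with any labelling of $Y$, extend to a member of $H_n$. The following is Proposition 2.21 of [2]. Its proof begins by re-deriving Lemma 2.18 of that paper.

**Corollary 3.3** *If $H=H(X,Y)$ is non-empty, then $\sum_{t\in H}\sigma_H(t)\le|H|\log|H|$.*

**Proof:** We claim that $f\in H$ if and only if some vector in $Y^\perp$ represents $f$ on $X$.

Suppose $w\in Y^\perp$ represents $f$. Since $H$ is non-empty, any given labelling of $Y$ is represented by some vector $u$. For small $\delta>0$, the vector $w+\delta u$ represents both $f$ and that labelling. So $f\in H$.

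Conversely, if $f\in H$, the convex set
$$C=\{(\langle w,y\rangle)_{y\in Y}: w\text{ represents }f\}$$
meets every open orthant of $\mathbf R^Y$. It therefore lies in no closed half-space whose boundary passes through the origin. By the separating hyperplane theorem, $0\in C$, which proves the claim.

Now project $X$ orthogonally onto $Y^\perp$. By the claim, no projection is zero, and if two projections are proportional then the label of either example determines that of the other. Keep one projection from each proportionality class, obtaining $X'\subseteq Y^\perp$. This identifies $H$ with $L(X')$, and a specifying set in $L(X')$ gives one of the same size in $H$. Apply Proposition 3.2. □

## 4 Conclusions and Further Work

The bound on the average specification number comes from two facts: a function is specified once its neighbours are ruled out, and few of its neighbours have weight vectors as short as its own. Neither fact depends on the examples being Boolean. The proof in Section 2 bounds the average by $2d$ for any space $L(X)$ in dimension $d$, and so applies also to polynomial threshold functions.

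There is little room to improve Theorem 3.1, since a recent preprint of Xie [13] shows that $\overline\sigma_n\ge2n-O(n^{-98})$. The theorem of Fukuda, Tamura and Tokuyama, however, holds for all oriented matroids, where there may be no weight vectors to choose. It would be interesting to find an equally direct charging rule in that setting.

## References

[1] M. Anthony, Chamber geometry and specification numbers of Boolean threshold functions, arXiv:2606.29477, 2026.

[2] M. Anthony, G. Brightwell and J. Shawe-Taylor, On specifying Boolean functions by labelled examples, *Discrete Applied Mathematics*, 61, 1995: 1–25.

[3] Y. Aoki, H. Imai and K. Imai, Combinatorial properties of arrangements of hyperplanes and hypersurfaces (title in Japanese), *RIMS Kôkyûroku*, 802, Kyoto University, 1992.

[4] T. M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, *IEEE Transactions on Electronic Computers*, 14, 1965: 326–334.

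[5] T. Doliwa, G. Fan, H. U. Simon and S. Zilles, Recursive teaching dimension, VC-dimension and sample compression, *Journal of Machine Learning Research*, 15, 2014: 3107–3131.

[6] K. Fukuda, A. Tamura and T. Tokuyama, A theorem on the average number of subfaces in arrangements and oriented matroids, *Geometriae Dedicata*, 47, 1993: 129–142.

[7] S. A. Goldman and M. J. Kearns, On the complexity of teaching, *Journal of Computer and System Sciences*, 50, 1995: 20–31.

[8] T. S. Han, Nonnegative entropy measures of multivariate symmetric correlations, *Information and Control*, 36, 1978: 133–156.

[9] D. Haussler, N. Littlestone and M. K. Warmuth, Predicting $\{0,1\}$-functions on randomly drawn points, *Information and Computation*, 115, 1994: 248–292.

[10] S.-T. Hu, *Threshold Logic*, University of California Press, Berkeley, 1965.

[11] J. Radon, Mengen konvexer Körper, die einen gemeinsamen Punkt enthalten, *Mathematische Annalen*, 83, 1921: 113–115.

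[12] V. N. Vapnik, *Statistical Learning Theory*, Wiley, New York, 1998.

[13] X. Xie, Boolean threshold functions, neuron capacity, and memory retrieval, arXiv:2609.29756, 2026.
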